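# Optimal Concealment from a Bayesian Follower in Stackelberg Portfolio Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two investors with relative performance concerns trade a stock whose expected return takes one of two values. The leader knows the value and commits to a trading strategy. The follower learns by Bayes' rule, from the price and from the leader's positions. Risk is measured by quadratic variation, and the leader may face position limits or be rewarded for the follower's uncertainty. Her task is then to reveal a binary state optimally in the presence of Brownian public news. We solve this revelation problem, on a finite horizon without discounting, for every continuous time-independent flow payoff of the belief. Unless immediate full disclosure is optimal, the value is a classical solution of a degenerate parabolic equation and the optimal belief process is unique in law. It avoids a barrier that grows with time and does not depend on the prior, and everything it learns beyond the price is a compensated sum of jumps across this barrier. For symmetric two-peaked payoffs, the leader reverses her position at random, at explicit rates on a local-time clock. This happens under an entropy reward of moderate size. It also happens with no such reward, from relative performance concerns and a tight symmetric position limit. Without position limits and under entropy-like rewards, commitment is unnecessary: on every uniform time grid, a perfect Bayesian equilibrium attains the commitment value, and these equilibria converge to the continuous-time solution.

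## 1 Introduction

An investor who is being watched cannot use her information without giving some of it away. How much should she use, when should she use it, and how should she randomize?

Huang and Zhu [13] raise these questions in a mean-variance game with relative performance concerns. Investor 1, the leader, knows the expected return $\mu\in\{\mu_1,\mu_2\}$ of a stock. Investor 2, the follower, sees the price and her trades. To model concealment, they reward the leader for the entropy of her actions, and they obtain a Gaussian policy sampled on a fine time grid. Their follower does not know this policy and estimates $\mu$ from the price alone. A follower who did know it would recover $\mu$ within a time proportional to the mesh of the grid (Proposition 3.1). It thus remains to find out how information should be guarded against someone who draws inferences from trades.

This paper answers that question. We keep the market, the order of moves and the relative performance concerns of [13], and we make the follower Bayesian. The leader chooses her strategy before learning $\mu$, may face position limits, and may be rewarded for the uncertainty left in the follower's *belief*. We make one further change. Both investors measure risk by the quadratic variation of wealth, the running form of the mean-variance criterion used for example in [11]. The time-inconsistent game with terminal variance is not treated here.

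The leader's problem then reduces to

$$V(T,p)=\sup\ \mathbb E\int_0^T f(P(t))\,dt. \tag{1.1}$$

Here $f$ is explicit, and the supremum runs over the posterior processes $P$ of all observers who start from the prior $p$ and see at least the price.

Problem (1.1) is of interest well beyond portfolio choice. Without the price, it is the problem of Aumann and Maschler [3] and of Bayesian persuasion [14]: one splits the prior once and obtains $T\operatorname{cav}f(p)$, where $\operatorname{cav}f$ is the concave envelope. Cardaliaguet and Rainer [7] developed its continuous-time martingale formulation. Gensbittel [12] added a diffusion signal. He characterized the limit value of the resulting zero-sum games by a problem of this type, and as the viscosity solution of a second-order equation with a convexity constraint. When the state follows a two-state Markov chain and there is no public signal, optimal revelation has been described in [1, 2]. With a Brownian signal, we know of no description of the optimizer for general $f$, and of no uniqueness or classical regularity result.

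Our main result, Theorem 4.1, provides all three for **every continuous $f$**. Subtract an affine function so that $f(0)=f(1)=0$. If $f\le0$, immediate full disclosure is optimal. Otherwise $V$ is a classical solution of

$$\tfrac12\beta^2(x)\,\partial_{xx}V+\big(f-\partial_\tau V\big)^+=0,$$

where $\tau$ is the remaining time and $\beta$ is the volatility of the price-based filter. Moreover, there is a continuous function $R:(0,1)\to[0,\infty]$, independent of $T$ and $p$, such that a belief process is optimal if and only if it obeys three rules:

- It never takes the value $x$ when less time than $R(x)$ remains.
- It jumps only across values $x$ for which at most time $R(x)$ remains.
- Its continuous martingale part comes entirely from the price.

Exactly one law obeys these rules.

The proof rests on a monotonicity property of the two-state problem: the marginal value of time, $\partial_\tau V$, is concave in the belief and decreasing in $\tau$. This gives the regularity of $V$ without any smoothness of $f$. It also shows that the excluded set is a barrier in the sense of Root [18]. The belief is kept away from this barrier rather than stopped at it, but potentials and local times remain the right tools, as in [8].

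For the portfolio game we obtain the Stackelberg equilibrium (Theorem 4.2), and we make it explicit when $f$ is symmetric with two peaks (Theorem 4.3). The follower's belief is kept outside a widening interval around $1/2$. Away from that interval, the leader trades as if she knew only what the follower knows. At its edge she may switch to the opposite side, at a rate proportional to local time, and she sometimes does so when her current side is the correct one. Reflection of beliefs through randomization appears in the stopping games of Daley and Green [9] and of De Angelis, Ekström and Glover [10]. In our game, play continues after each random move. The outcome differs from that of Bergault, Cardaliaguet and Yan [5], whose traders learn only from an informed broker's trades, and whose broker discloses everything at one deterministic time.

Two cases have sharp thresholds. With the Shannon entropy as reward and no position limits, there are three regimes (Corollary 4.1). With no reward, an unconstrained leader discloses $\mu$ at once, however strong her relative performance concern. Under a tight symmetric position limit, that concern by itself makes her conceal and randomize (Corollary 4.2). In this case the motive for concealment postulated in [13] comes out of the model.

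Finally, with no position limits and an entropy-like reward, the solution does not depend on commitment. On each uniform grid we construct an exact perfect Bayesian equilibrium that attains the commitment value of that grid. This value converges at first order in the mesh, and the equilibrium paths converge in law (Theorem 4.4).

Section 2 describes the game. Section 3 treats the follower and Section 4 the leader. The lemmas are proved in Appendix A.

## 2 The Setup

Fix a horizon $T>0$ and an interest rate $r$. The stock satisfies $dS=\mu S\,dt+\sigma S\,dW$, where $\sigma>0$ and $\mu\in\{\mu_1,\mu_2\}$ with $\mu_1>\mu_2$. Put

$$\vartheta:=1_{\{\mu=\mu_1\}},\qquad \rho:=\frac{\mu_1-\mu_2}{\sigma},\qquad \beta(x):=\rho x(1-x),\qquad A:=\tfrac12\beta^2\,\partial_{xx}.$$

The prior in the game is $p=\mathbb P(\vartheta=1)\in(0,1)$. Observing $S$ is the same as observing $Y(t):=\rho\vartheta t+W(t)$.

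Let $P^S$ be the posterior probability of $\{\vartheta=1\}$ given the price alone. It is a diffusion with generator $A$, and we write $\mathbb E_x$ when it starts from $x$. By Bayes' rule, its semigroup on $C[0,1]$ is

$$Q_hg(x):=\mathbb E_x\,g(P^S(h))=\mathbb E\,\hat g(x\Lambda_h,1-x), \tag{2.1}$$

where $\hat g(a,b):=(a+b)\,g\big(\frac a{a+b}\big)$ and $\Lambda_h:=e^{\rho W(h)-\rho^2h/2}$.

Since $\hat g$ is concave whenever $g$ is, $Q_h$ preserves concavity. For concave $g$, Jensen's inequality gives $Q_hg\le g$. For $h>0$ this inequality is strict on $(0,1)$ unless $g$ is affine, because $P^S(h)$ has full support. As $h\to\infty$, $Q_hg(x)\to(1-x)g(0)+xg(1)$.

### 2.1 Information and Randomization

**Definition 2.1.** An *information structure* with prior $x\in[0,1]$ is a probability space with filtrations $\mathbb G\subset\mathbb F$ on $[0,\infty)$ satisfying the usual conditions. It carries an $\mathbb F$-Brownian motion $W$ and an $\mathcal F_0$-measurable $\vartheta\in\{0,1\}$ of mean $x$, and $Y$ is $\mathbb G$-adapted. Its *belief process* is the càdlàg martingale $P(t):=\mathbb P(\vartheta=1\mid\mathcal G_t)$, with $P(0-):=x$. We write $\mathcal M(x)$ for the collection of these belief processes.

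**Lemma 2.1.** *Let $P\in\mathcal M(x)$.*

*(i) The process $\widehat W:=Y-\rho\int_0^\cdot P\,dt$ is a $\mathbb G$-Brownian motion, and*

$$P=x+\int_0^\cdot\beta(P)\,d\widehat W+N \tag{2.2}$$

*for a martingale $N$ orthogonal to $\widehat W$. In particular, the continuous martingale parts satisfy $d[P^c]=\beta^2(P)\,dt+d[N^c]$.*

*(ii) If $g\in C[0,1]$ is concave, then $\mathbb E\,g(P(t+h))\le\mathbb E\,Q_hg(P(t))$.*

*(iii) For $h>0$, $\ \mathbb E\int_0^\infty|P(t)-P(\lfloor t/h\rfloor h)|^2\,dt\le h/4$.*

The martingale $N$ is what the observer learns beyond the price.

Let $u_i$ be the discounted amount that investor $i$ holds in the stock. The leader's positions must lie in a nonempty closed interval $\mathcal U$, which may be $\mathbb R$.

**Definition 2.2.** A *strategy of the leader* consists of $(\mathbb F,\vartheta,W)$ as in Definition 2.1, with prior $p$, and an $\mathbb F$-progressive, $\mathcal U$-valued process $u_1$ with $\mathbb E\int_0^tu_1^2\,ds<\infty$ for all $t$. The follower's filtration $\mathbb G$ is the usual augmentation of the filtration generated by $Y$ and $\int_0^\cdot u_1\,ds$. A *response* is a $\mathbb G$-progressive process $u_2$ with $\mathbb E\int_0^Tu_2^2\,dt<\infty$.

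The filtration $\mathbb F$ may contain any randomizing devices, so policies sampled on a grid are included. The process $u_1$ agrees $dt\otimes d\mathbb P$-a.e. with the left derivative of its integral. We may therefore take it $\mathbb G$-progressive.

### 2.2 The Two Objectives

Discounted wealth satisfies $dX_i=u_i\big((\mu-r)\,dt+\sigma\,dW\big)$, with deterministic $X_i(0)$. As in [13], investor $i$ cares about $Z_i:=X_i-\lambda_i(X_1+X_2)/2$, where $\lambda_i\in[0,1)$. Let $\gamma_1,\gamma_2>0$ and $\lambda_0\ge0$. Let $\Phi\in C[0,1]$ be concave with $\Phi(0)=\Phi(1)=0$; the main example is the entropy $H(x):=-x\log x-(1-x)\log(1-x)$. The objectives are

$$J_2:=\mathbb E\Big[Z_2(T)-\frac{\gamma_2}2[Z_2](T)\Big],\qquad J_1:=\mathbb E\Big[Z_1(T)-\frac{\gamma_1}2[Z_1](T)+\lambda_0\int_0^T\Phi(P(t))\,dt\Big], \tag{2.3}$$

where $P$ is the follower's belief and $[Z_i](0)=0$.

**Definition 2.3.** A *Stackelberg equilibrium* is a strategy of the leader that maximizes $J_1$ when every strategy is met by a response maximizing $J_2$, together with that response.

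## 3 The Follower's Optimization Problem

Set $m(x):=\big(\mu_2-r+(\mu_1-\mu_2)x\big)/\sigma^2$ for $x\in\mathbb R$, so that $\mu-r=\sigma^2m(\vartheta)$.

**Theorem 3.1.** *For every strategy of the leader, the follower's best response is unique up to null sets and equals*

$$u_2=\frac{2}{2-\lambda_2}\,\frac{m(P)}{\gamma_2}+\frac{\lambda_2}{2-\lambda_2}\,u_1. \tag{3.1}$$

*Proof.* The stock exposure of $Z_2$ is $e_2:=(1-\lambda_2/2)u_2-\lambda_2u_1/2$. It ranges over all square-integrable $\mathbb G$-progressive processes. Conditioning on $\mathcal G_t$ gives

$$J_2=Z_2(0)+\sigma^2\,\mathbb E\int_0^T\Big(m(P)e_2-\frac{\gamma_2}2e_2^2\Big)dt.$$

The integrand has the unique maximizer $e_2=m(P)/\gamma_2$. ∎

The imitation term in (3.1) is the one found in [13]. The difference is that $P$ now depends on the leader's trades. The next result shows how much this matters. Put

$$k:=\frac{\rho^2}{2\gamma_1},\qquad \chi:=\frac{2-\lambda_1-\lambda_2}{2-\lambda_2}.$$

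The policy of [13, Lemma 4.1] is Gaussian with variance $\lambda_0/(\gamma_1\sigma^2\chi^2)$. Its mean is $(\mu-r)/(\sigma^2\gamma_1\chi)$ plus a bounded function of $(t,P^S(t))$.

**Proposition 3.1.** *Let $\mathcal U=\mathbb R$ and $\lambda_0>0$. If the leader samples that policy on a grid $\mathcal D$ of mesh $|\mathcal D|$, then*

$$\mathbb E\int_0^TH(P(t))\,dt\le\frac{4\lambda_0}{k}\,|\mathcal D|.$$

*Proof.* The follower can subtract the price-dependent part of each sample. Given $\vartheta$, what remains is an i.i.d. Gaussian sequence whose two possible means are $\sqrt{2k/\lambda_0}$ standard deviations apart. The Hellinger affinity of $j$ samples is therefore $e^{-jk/(4\lambda_0)}$.

Further information only lowers the mean of the concave function $\sqrt{x(1-x)}$. After $j$ samples we thus have $\mathbb E\sqrt{P(1-P)}\le\frac12e^{-jk/(4\lambda_0)}$. Jensen's inequality gives $H(x)\le2\log(\sqrt x+\sqrt{1-x})\le2\sqrt{x(1-x)}$. Summing over $j\ge1$ proves the claim. ∎

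## 4 The Leader's Optimization Problem

Define

$$\kappa:=1+\frac{\lambda_1\gamma_1}{(2-\lambda_2)\gamma_2}\ge1,\qquad U(y):=\frac{\kappa\,m(y)}{\chi\gamma_1},\qquad I:=U^{-1}(\mathcal U).$$

The map $U$ is an increasing affine bijection, so we may write $u_1=U(y)$ with $y\in I$. Suppose the follower holds the belief $q$ and uses (3.1). The stock exposure of $Z_1$ is then

$$e_1=\chi u_1-\frac{\lambda_1m(q)}{(2-\lambda_2)\gamma_2}=\frac{m(a)}{\gamma_1},\qquad a:=q+\kappa(y-q), \tag{4.1}$$

and

$$(\mu-r)e_1-\frac{\gamma_1\sigma^2}2e_1^2=\frac{(\mu-r)^2}{2\gamma_1\sigma^2}-k(\vartheta-a)^2. \tag{4.2}$$

Since $a$ is known to the follower, conditioning on $\mathcal G_t$ turns $(\vartheta-a)^2$ into $P(1-P)+\kappa^2(y-P)^2$. Let $\operatorname{pr}$ be the projection onto $I$, and set

$$\ell(y,q):=\lambda_0\Phi(q)-kq(1-q)-k\kappa^2(y-q)^2,$$

$$f_0(q):=\ell(\operatorname{pr}q,q),\qquad f(q):=f_0(q)-(1-q)f_0(0)-qf_0(1). \tag{4.3}$$

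Then

$$J_1=J^\circ+\mathbb E\int_0^Tf(P)\,dt-\mathbb E\int_0^T\big(f_0(P)-\ell(y,P)\big)\,dt, \tag{4.4}$$

where

$$J^\circ:=Z_1(0)+T\Big(\frac{\mathbb E(\mu-r)^2}{2\gamma_1\sigma^2}+(1-p)f_0(0)+pf_0(1)\Big).$$

The last integrand in (4.4) is nonnegative, and it vanishes exactly when $y=\operatorname{pr}P$.

### 4.1 Optimal Revelation under Brownian News

In this subsection, **$f$ is any continuous function on $[0,1]$ with $f(0)=f(1)=0$ and $\max f>0$.** Define

$$V(\tau,x):=\sup_{P\in\mathcal M(x)}\mathbb E\int_0^\tau f(P(t))\,dt.$$

We start from the usual recursion of concave envelopes (cf. [3, 7]). For a step $h>0$, let $V_0:=0$ and, for $n\ge1$,

$$g_n:=hf+Q_hV_{n-1},\qquad V_n:=\operatorname{cav}g_n,\qquad z_n:=\frac{V_n-V_{n-1}}h. \tag{4.5}$$

These functions are continuous on $[0,1]$ and vanish at both ends. A *contact point* of a function $g$ is a point where $g=\operatorname{cav}g$.

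**Lemma 4.1.** *(i) We have $V_n(x)=\max_{P\in\mathcal M(x)}\mathbb E\sum_{j<n}hf(P(jh))$. As $h\downarrow0$, $V_{\lfloor\tau/h\rfloor}(x)\to V(\tau,x)$ uniformly on compact subsets of $[0,\infty)\times[0,1]$.*

*(ii) Every $z_n$ is concave, $z_1=\operatorname{cav}f$, and $0\le z_{n+1}\le Q_hz_n\le z_n$.*

Part (ii) is the monotonicity property announced in the introduction. It leads to the following regularity result.

**Lemma 4.2.** *The function $V$ belongs to $C^{1,2}([0,\infty)\times(0,1))$. Both $V$ and $z:=\partial_\tau V$ are continuous on $[0,\infty)\times[0,1]$ and concave in $x$. On $[0,\infty)\times(0,1)$,*

$$AV+(f-z)^+=0. \tag{4.6}$$

*For each $x\in(0,1)$, $z(\cdot,x)$ decreases strictly from $z(0,x)=\operatorname{cav}f(x)$ to the limit $0$.*

Define

$$R(x):=\inf\{\tau\ge0:z(\tau,x)\le f(x)\}\in[0,\infty],$$

so that $R(0)=R(1)=0$. By Lemma 4.2, for $x\in(0,1)$ and $\tau\ge0$,

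$$z(\tau,x)-f(x)\ \text{ has the same sign as }\ R(x)-\tau. \tag{4.7}$$

Hence $\{R>\tau\}$ and $\{R<\tau\}$ are open in $(0,1)$. So $R$ is continuous on $(0,1)$ and lower semicontinuous on $[0,1]$. Moreover, for $x\in(0,1)$,

$$R(x)=0\iff f(x)=\operatorname{cav}f(x),\qquad R(x)=\infty\iff f(x)\le0. \tag{4.8}$$

**Definition 4.1.** A process $P\in\mathcal M(p)$ *obeys the barrier* if, almost surely:

(a) $R(P(t))\le T-t$ for all $t\in[0,T)$;

(b) if $P$ jumps at $t\in[0,T)$, then $R\ge T-t$ on the open interval between $P(t-)$ and $P(t)$;

(c) the martingale $N$ in (2.2) has no continuous part on $[0,T]$.

Call a sequence $P_n\in\mathcal M(p)$ *maximizing* if $\mathbb E\int_0^Tf(P_n)\,dt\to V(T,p)$.

**Lemma 4.3.** *Every maximizing sequence has a subsequence that converges in law, in $L^2(0,T)$, to an optimal $P\in\mathcal M(p)$.*

**Lemma 4.4.** *All processes in $\mathcal M(p)$ that obey the barrier have the same law on $[0,T)$, and they are Markov on $[0,T)$.*

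We use two facts about a bounded càdlàg martingale $P$ [17, Chapter IV, Section 7]. First, it has local times $L^x(t)$, continuous and nondecreasing in $t$, such that for Borel $g\ge0$,

$$\int_0^Tg(t,P(t))\,d[P^c](t)=\int_{\mathbb R}\int_0^Tg(t,x)\,dL^x(t)\,dx. \tag{4.9}$$

The time-dependent form follows from the usual one by a monotone class argument. Second, by the Meyer–Tanaka formula, $|P-x|-L^x$ is a martingale on any time interval during which, almost surely, no jump starts at, ends at, or crosses $x$.

We can now prove the main result.

**Theorem 4.1.** *Let $f\in C[0,1]$ satisfy $f(0)=f(1)=0$ and $\max f>0$. Let $T>0$ and $p\in(0,1)$.*

*(i) The value $V$ is a classical solution of (4.6). A process $P\in\mathcal M(p)$ attains $V(T,p)$ if and only if it obeys the barrier.*

*(ii) An optimal process exists. On $[0,T)$ it is Markov and unique in law. Every maximizing sequence converges to it in law in $L^2(0,T)$.*

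*(iii) As $T\uparrow\infty$, $\ V(T,p)\uparrow\mathbb E_p\int_0^\infty f^+(P^S(t))\,dt\in(0,\infty]$.*

*Proof.* (i) The first claim is Lemma 4.2. Take $P\in\mathcal M(p)$ and $0<\varepsilon<p\wedge(1-p)$, and let

$$T_\varepsilon:=T\wedge\inf\{t\ge0:P(t)\notin(\varepsilon,1-\varepsilon)\}.$$

For $0\le t\le T_\varepsilon$, put

$$B(t):=V(T-t,P(t-))+\partial_xV(T-t,P(t-))\,\Delta P(t)-V(T-t,P(t)).$$

By concavity, $B(t)\ge0$.

We apply Itô's formula to $V(T-t,P(t))$ on $[0,T_\varepsilon]$. This is legitimate because the left limits of $P$ stay in $[\varepsilon,1-\varepsilon]$, and the last jump enters only through the value of $V$ at its endpoint. By (2.2) and (4.6),

$$\begin{aligned}&V(T,p)-\mathbb E\Big[\int_0^{T_\varepsilon}f(P)\,dt+V(T-T_\varepsilon,P(T_\varepsilon))\Big]\\&\qquad=\mathbb E\Big[\int_0^{T_\varepsilon}(z-f)^+\,dt+\frac12\int_0^{T_\varepsilon}|\partial_{xx}V|\,d[N^c]+\sum_{0\le t\le T_\varepsilon}B(t)\Big],\end{aligned} \tag{4.10}$$

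where the integrands are evaluated at $(T-t,P(t))$.

The martingale $P$ is absorbed as soon as it, or its left limit, reaches $\{0,1\}$. Also $0\le V\le T\operatorname{cav}f$ on $[0,T]\times[0,1]$. As $\varepsilon\downarrow0$, the left side of (4.10) therefore tends to $V(T,p)-\mathbb E\int_0^Tf(P)\,dt$. The three terms on the right are nonnegative and increase as $\varepsilon\downarrow0$. So $P$ is optimal if and only if all three vanish for every $\varepsilon$.

By (4.7), the first term vanishes if and only if $R(P(t))\le T-t$ for a.e. $t$. This is equivalent to (a), since $P$ is right-continuous and $R$ is lower semicontinuous.

Next, $B(t)=0$ if and only if $V(T-t,\cdot)$ is affine between $P(t-)$ and $P(t)$. By (4.6) and (4.7), this is (b). Condition (c) makes the second term vanish, so (a)–(c) are sufficient.

It remains to show that (c) is necessary. If the second term vanishes, then $d[N^c]$ is carried by $\{t:R(P(t))\ge T-t\}$. By (a), it is then carried by $\{t:R(P(t))=T-t\}$. But $d[N^c]\le d[P^c]$, and by (4.9) the $d[P^c]$-measure of this set is

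$$\int_0^1\int_0^T1_{\{t=T-R(x)\}}\,dL^x(t)\,dx=0,$$

because each $L^x$ is continuous.

(ii) This follows from (i) and Lemmas 4.3 and 4.4.

(iii) The function $V(T,\cdot)$ is continuous and concave, and it vanishes at $0$ and $1$. Hence (4.6) gives

$$V(T,p)=\int_0^12(p\wedge x)(1-p\vee x)\,\frac{(f(x)-z(T,x))^+}{\beta^2(x)}\,dx.$$

As $T\uparrow\infty$, the numerator increases to $f^+(x)$. By Tanaka's formula, $2(p\wedge x)(1-p\vee x)$ is the expected total local time of $P^S$ at $x$. Monotone convergence and (4.9) finish the proof. ∎

**Remark 4.1.** Without news, the informed player avoids the whole set $\{f<\operatorname{cav}f\}$ from the start [3]. With news, she avoids the set $\{R>T-t\}$ at time $t$. By (4.8), this set always contains the interior beliefs with $f\le0$, and it increases to $\{f<\operatorname{cav}f\}$ as $t\uparrow T$. Part (iii) says that, over a long horizon, she earns what she would earn by revealing nothing if all periods of negative payoff were deleted.

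### 4.2 The Stackelberg Equilibrium

We return to the function $f$ of (4.3).

**Theorem 4.2.** *A Stackelberg equilibrium exists.*

*(i) If $f\le0$, the leader's value is $J^\circ$, and $u_1\equiv U(\operatorname{pr}\vartheta)$ is optimal. If $f<0$ on $(0,1)$, every optimal strategy reveals $\mu$ at time $0$.*

*(ii) If $\max f>0$, her value is $J^\circ+V(T,p)$. A strategy is optimal if and only if its belief process obeys the barrier and $u_1=U(\operatorname{pr}P)$ a.e. on $[0,T]$. Every $P^*\in\mathcal M(p)$ that obeys the barrier is, on $[0,T)$, the belief process of the strategy $U(\operatorname{pr}P^*)$. The equilibrium law of $(P,u_1,u_2)$ in $L^2(0,T;\mathbb R^3)$ is unique.*

*Proof.* By (4.4), $J_1\le J^\circ+V(T,p)$, where $V=0$ in case (i). Equality holds if and only if $P$ attains $V(T,p)$ and $y=\operatorname{pr}P$ a.e.

To reach this bound, let $P^*$ attain $V(T,p)$, taking $P^*\equiv\vartheta$ in case (i). Let the leader use $y:=\operatorname{pr}P^*$. The follower's filtration $\mathbb G$ is contained in that of $P^*$, so his belief is $P(t)=\mathbb E[P^*(t)\mid\mathcal G_t]$. The process $y$ is right-continuous and hence $\mathbb G$-adapted.

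Since $\kappa\ge1$, the function $\ell(y,\cdot)$ is concave. Therefore

$$\mathbb E\,\ell(y(t),P(t))\ge\mathbb E\,\ell(y(t),P^*(t))=\mathbb E\,f_0(P^*(t)).$$

Thus the bound is attained, and $P$ is optimal as well.

In case (ii), Theorem 4.1 shows that $P(t)$ and $P^*(t)$ have the same law for $t<T$. One is a conditional expectation of the other, so they are equal. The remaining claims follow from the condition for equality and Theorems 3.1 and 4.1. ∎

### 4.3 The Optimal Randomization

Call $f$ *two-peaked* if $f(x)=f(1-x)$ and there is $p^*\in(1/2,1)$ such that $f$ is strictly increasing on $[1/2,p^*]$, and concave and strictly decreasing on $[p^*,1]$. Then $\max f>0$ and $\{f<\operatorname{cav}f\}=(1-p^*,p^*)$.

For such $f$, the barrier is an interval. The function $z(\tau,\cdot)$ is symmetric and concave, so $z(\tau,\cdot)-f$ is strictly decreasing on $[1/2,p^*]$. Put

$$T^*:=R(1/2)\in(0,\infty].$$

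For $\tau<T^*$, let $b(\tau)$ be the unique zero of $z(\tau,\cdot)-f$ in $(1/2,p^*]$. For $\tau\ge T^*$, let $b(\tau):=1/2$. By Lemma 4.2 and (4.7), $b$ is continuous, strictly decreasing on $[0,T^*)$, and

$$b(0)=p^*,\qquad\{R>\tau\}=(1-b(\tau),b(\tau)). \tag{4.11}$$

We now construct the log-odds $\Xi$ of the optimal belief. Let

$$c(t):=\log\frac{b(T-t)}{1-b(T-t)},\qquad t_0:=(T-T^*)^+.$$

We exclude the single case $(T,p)=(T^*,1/2)$, in which the belief starts at the tip of the barrier. Theorem 4.2 still applies to that case.

1. If $p\notin(1-b(T),b(T))$, put $\Xi(0):=\log\frac p{1-p}$. Otherwise, split $p$ into $1-b(T)$ and $b(T)$ as in (A.1) below, so that $\Xi(0)=\pm c(0)$.

2. Let $\Xi$ evolve by
$$d\Xi=\rho\,dY-\tfrac12\rho^2\,dt+\operatorname{sgn}(\Xi)\,dK-2\,\Xi(t-)\,dM. \tag{4.12}$$
Here $K=M=0$ on $[0,t_0]$. After $t_0$, $K$ is the smallest continuous nondecreasing process that keeps $|\Xi|\ge c$. The counting process $M$ records the *reversals* $\Xi\mapsto-\Xi$.

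3. Generate the reversals by independent exponential clocks with hazard $\eta_\vartheta(t)\,dK(t)$, where
$$\eta_i(t):=\frac1{e^{2c(t)}-1}+1_{\{\operatorname{sgn}\Xi(t-)\ne2i-1\}}. \tag{4.13}$$

After time $T$, only the price is observed.

**Lemma 4.5.** *Almost surely, there are finitely many reversals on $[0,T]$. The process $P^*:=e^\Xi/(1+e^\Xi)$ is the belief process of the filtration generated by $(Y,\Xi)$.*

**Theorem 4.3.** *Let $f$ in (4.3) be two-peaked. The set of excluded beliefs is given by (4.11), and $T^*<\infty$ if and only if $f(1/2)>0$. If $(T,p)\ne(T^*,1/2)$, then $u_1=U(\operatorname{pr}P^*)$ is optimal, and the follower's belief on $[0,T)$ is $P^*$.*

*Proof.* The criterion for $T^*<\infty$ is (4.8). The process $P^*$ satisfies (a) because $|\Xi|\ge c$. It satisfies (b) because the initial split stays within $[1-b(T),b(T)]$ and reversals occur only when $|\Xi|=c$. Itô's formula gives $d[(P^*)^c]=\beta^2(P^*)\,dt$, which is (c) by Lemma 2.1(i). Now apply Theorem 4.2. ∎

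The leader thus uses her information only on a set of times of Lebesgue measure zero. The indicator in (4.13) makes her likelier to reverse when the follower leans the wrong way. The absence of a reversal therefore confirms his view, and this produces the reflection in (4.12). The first term in (4.13) is a bluff: she also reverses when he leans the right way, so that a reversal does not reveal $\mu$. Paths of this kind resemble Lejay's snapping out Brownian motion [15], here with a moving gap.

**Corollary 4.1 (entropy reward).** *Let $\mathcal U=\mathbb R$, $\Phi=H$ and $\lambda_0>0$.*

*(i) If $k\le2\lambda_0$, the leader never uses her information: $P=P^S$ on $[0,T)$.*

*(ii) If $2\lambda_0<k<4\lambda_0\log2$, then $f$ is two-peaked and $T^*<\infty$. She does not use her information before time $T-T^*$.*

*(iii) If $k\ge4\lambda_0\log2$, then $f$ is two-peaked and $T^*=\infty$.*

*In (ii) and (iii), the log-odds of $p^*$ is the positive root of $\lambda_0\xi=k\tanh(\xi/2)$.*

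*Proof.* Here $f(x)=\lambda_0H(x)-kx(1-x)$, so $f''(x)=2k-\lambda_0/(x(1-x))$. If $k\le2\lambda_0$, then $f$ is concave and $R\equiv0$, so $P^S$ obeys the barrier. For any optimal $P$, the variable $P^S(t)$ is a conditional expectation of $P(t)$ with the same law. This gives (i).

Now let $k>2\lambda_0$. With $\xi=\log\frac x{1-x}$, we have $f'(x)=k\tanh(\xi/2)-\lambda_0\xi$. This is strictly concave in $\xi>0$, positive near $0$, and eventually negative. Hence $f$ is two-peaked. Finally, $f(1/2)=\lambda_0\log2-k/4$. ∎

The first threshold is the familiar phase transition of the static rate-distortion problem (cf. [19]). The second is due to learning from the price. Neither involves $\lambda_1$ or $\lambda_2$, because an unconstrained leader can offset the follower's position. Indeed, if $\mathcal U=\mathbb R$ and $\lambda_0=0$, then $f(x)=-kx(1-x)$ and she discloses $\mu$ at once. Position limits change this conclusion.

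**Corollary 4.2 (concealment without a reward).** *Let $\lambda_0=0$ and $\lambda_1>0$, and let $I=[\frac{1-w}2,\frac{1+w}2]$ with $0<w<1$.*

*(i) If $w\ge1-\kappa^{-2}$, the leader reveals $\mu$ at time $0$.*

*(ii) If $1-\kappa^{-1}\le w<1-\kappa^{-2}$, then $f$ is two-peaked and $T^*=\infty$.*

*(iii) If $w<1-\kappa^{-1}$, then $f$ is two-peaked and $T^*<\infty$.*

*Proof.* With $s=|x-1/2|$,

$$f_0(x)/k=s^2-\tfrac14-\kappa^2\big((s-w/2)^+\big)^2.$$

This increases strictly up to $s^*=\kappa^2w/(2(\kappa^2-1))$, and it is concave and strictly decreasing afterwards. In case (i), $s^*\ge1/2$, so $f<0$ on $(0,1)$. Otherwise $f$ is two-peaked, with $p^*=1/2+s^*$ and $f(1/2)=\frac k4\big(\kappa^2(1-w)^2-1\big)$. ∎

The band in Corollary 4.2 is centered between the two full-information positions $U(0)$ and $U(1)$, and it covers a fraction $w$ of their distance. If $\mu_1-r=r-\mu_2$, it is the limit $|u_1|\le wU(1)$. A well-informed follower would take a position that the leader cannot offset, and so she prefers to keep him in doubt.

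**Remark 4.2.** When $f$ is two-peaked and $p\in(1-b(T),b(T))$, randomization is unavoidable. Every optimal strategy has $P(0)\in\{1-b(T),b(T)\}$, and both values occur under each value of $\vartheta$. For a strategy adapted to $(\mu,S)$, Blumenthal's zero-one law would make $P(0)$ a function of $\vartheta$.

### 4.4 Time Grids and Equilibrium without Commitment

Throughout this subsection we assume

$$\begin{gathered}\mathcal U=\mathbb R,\qquad\lambda_0>0,\qquad\Phi\text{ is strictly concave and differentiable on }(0,1),\\ \Phi'(0+)=+\infty,\qquad\Phi'(1-)=-\infty.\end{gathered} \tag{4.14}$$

The entropy $H$ satisfies these conditions on $\Phi$. Under (4.14), $f(x)=\lambda_0\Phi(x)-kx(1-x)$ and $\max f>0$.

For differentiable $g$, write $g[q](v):=g(q)+(v-q)g'(q)$ for its tangent line at $q$. A leader who knows that $\vartheta=i$ values the follower's belief $q$ at $\Phi[q](i)$. For $\Phi=H$, this is minus the logarithm of the probability that he assigns to the truth. If $q$ is his Bayesian belief, the conditional mean of $\Phi[q](\vartheta)$ is $\Phi(q)$, in agreement with (2.3).

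Let $h=T/n$. In the *grid game*, at each date $jh$ the leader picks a position, possibly at random. The follower sees it, forms a belief $q_j$, and picks his own position. Positions are square-integrable and are held until the next date. The follower maximizes $J_2$. The leader, knowing $\vartheta$, maximizes the conditional expectation of

$$Z_1(T)-\frac{\gamma_1}2[Z_1](T)+\lambda_0h\sum_{j<n}\Phi[q_j](\vartheta).$$

A *perfect Bayesian equilibrium* consists of strategies and beliefs such that:

- after every history, the strategy of each type of leader is optimal;
- after every history, the follower's strategy is optimal given his belief;
- beliefs follow Bayes' rule after every price increment, and after every position that has positive probability.

Recall $g_j$ and $V_j$ from (4.5). Given $j\ge1$ and $x\in(0,1)$, let $x_-\le x\le x_+$ be the nearest contact points of $g_j$.

**Lemma 4.6.** *Assume (4.14). Every $V_j$ is differentiable on $(0,1)$. For $j\ge1$ and $x\in(0,1)$, there is a continuous increasing map $q:\mathbb R\to(0,1)$ such that, for all $a\in\mathbb R$ and $i\in\{0,1\}$,*

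$$-kh(i-a)^2+\lambda_0h\,\Phi[q(a)](i)+\mathbb E\big[V_{j-1}[q'](i)\,\big|\,\vartheta=i\big]=V_j[x](i)-\mathcal L(a). \tag{4.15}$$

*Here $q'$ is the update of $q(a)$ after one period of price observation, and $\mathcal L(a)\ge0$ does not depend on $i$. Moreover, $x_\pm\in(0,1)$, $q(x_\pm)=x_\pm$ and $\mathcal L(x_\pm)=0$.*

Reading the payoffs of the two types off a tangent line is an idea from zero-sum games [3]. The lemma shows that it also works here, and that both types can be made to lose the same amount from any deviation.

**Theorem 4.4.** *Assume (4.14). For every $n$, the grid game has a perfect Bayesian equilibrium with the following properties.*

*(i) At each date, the leader mixes over at most two positions. The follower's belief is a continuous increasing function of the position he observes, on and off the equilibrium path.*

*(ii) The leader's ex ante payoff is $J^\circ+V_n(p)$, which is the most she could obtain on this grid by commitment. Moreover,*

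$$-\tfrac14kh\le V_n(p)-V(T,p)\le\lambda_0h\max\Phi.$$

*(iii) As $n\to\infty$, the beliefs and positions converge in law, in $L^2(0,T)$, to those of Theorem 4.2.*

*Proof.* Suppose that $j$ periods remain and that the belief before the leader's move is $x$. The map

$$a\longmapsto y(a):=\kappa^{-1}a+(1-\kappa^{-1})\,q(a)$$

is a continuous increasing bijection of $\mathbb R$. On seeing the position $U(y(a))$, the follower adopts the belief $q(a)$ and plays (3.1). By (4.1), the leader's exposure is then $m(a)/\gamma_1$.

The leader plays $U(x_-)$ or $U(x_+)$, with the splitting probabilities (A.1). Since $q(x_\pm)=x_\pm$, we have $y(x_\pm)=x_\pm$, and the follower's beliefs obey Bayes' rule. His positions do not affect her future play, so the pointwise optimum (3.1) is a best response after every history.

Now apply (4.2) and (4.15) in a backward induction. Up to terms that she cannot influence, a leader of type $i$ obtains at most $V_j[x](i)$ from any continuation strategy, and she obtains exactly this amount from the prescribed one. The expectations are well defined because $\Phi[q](i)\ge0$ and $V_j[q](i)\ge0$ by concavity. This proves the equilibrium property and (i).

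Averaging over $i$ gives the payoff $J^\circ+V_n(p)$. By Lemma 4.1(i) and the grid version of (4.4), no strategy on the grid gives more against a Bayesian follower.

Let $\varphi\ge0$ be concave and continuous, and let $P\in\mathcal M(p)$. Then $t\mapsto\mathbb E\varphi(P(t))$ is nonincreasing, so its left Riemann sum exceeds its integral by an amount in $[0,h\max\varphi]$. Applying this to $\Phi$ and to $x(1-x)$ proves (ii). It also shows that the posterior processes of these equilibria form a maximizing sequence. Hence (iii) follows from Theorem 4.1(ii) and Lemma 2.1(iii). ∎

**Remark 4.3.** We do not claim that the grid game has only one equilibrium. Theorem 4.4 also does not cover position limits, so Corollary 4.2 relies on commitment.

## A Proofs

### A.1 Proof of Lemma 2.1

(i) The processes $Y-\rho\vartheta t=W$ and $\vartheta Y-\rho\vartheta t=\vartheta W$ are $\mathbb F$-martingales. Projecting them onto $\mathbb G$ shows that $\widehat W$ and $PY-\rho\int_0^\cdot P\,dt$ are $\mathbb G$-martingales. By Lévy's theorem, $\widehat W$ is a Brownian motion. Integration by parts shows that $PY-\rho\int_0^\cdot P^2\,dt-\langle P,\widehat W\rangle$ is a local martingale. Hence $\langle P,\widehat W\rangle=\int_0^\cdot\beta(P)\,dt$, which gives (2.2).

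(ii) Let $\tilde P$ be the posterior given $\mathcal G_t$ and $Y(t+h)-Y(t)$. The increment $W(t+h)-W(t)$ is independent of $\mathcal F_t$, so Bayes' rule gives $\mathbb E[g(\tilde P)\mid\mathcal G_t]=Q_hg(P(t))$. Since $\tilde P$ is a conditional expectation of $P(t+h)$, Jensen's inequality applies.

(iii) By orthogonality of martingale increments, the left side is at most $h\sum_j\mathbb E|P((j+1)h)-P(jh)|^2\le h/4$. ∎

### A.2 Proof of Lemma 4.1

(i) Let $P\in\mathcal M(x)$. Concavity gives $V_n(x)\ge\mathbb EV_n(P(0))$. Lemma 2.1(ii) gives

$$\mathbb EV_{n-j}(P(jh))\ge\mathbb Eg_{n-j}(P(jh))\ge h\,\mathbb Ef(P(jh))+\mathbb EV_{n-j-1}(P((j+1)h)).$$

Summing over $j<n$ shows that $V_n(x)$ is an upper bound.

For equality, we use the splitting lemma of [3]. Suppose $x=\omega_-x_-+\omega_+x_+\in(0,1)$ is a convex combination. Send the message $\pm$ with probability

$$\omega_\pm\frac{x_\pm}{x}\quad\text{if }\vartheta=1,\qquad\omega_\pm\frac{1-x_\pm}{1-x}\quad\text{if }\vartheta=0. \tag{A.1}$$

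The posterior is then $x_\pm$ with probability $\omega_\pm$. At each date $jh$, split the current belief into the nearest contact points of $g_{n-j}$, and send nothing between dates. Every inequality above becomes an equality.

For each $\varepsilon>0$, there is $C_\varepsilon$ such that $|f(x)-f(x')|\le\varepsilon+C_\varepsilon|x-x'|^2$. By Lemma 2.1(iii),

$$|V_n(x)-V(nh,x)|\le\varepsilon nh+C_\varepsilon h/4.$$

Also, $V$ is $\|f\|_\infty$-Lipschitz in $\tau$. The convergence follows.

(ii) We use an elementary fact about envelopes in one dimension; see [4] for related facts.

*If $g,\varphi\in C[0,1]$ and $\varphi$ is concave, then $D:=\operatorname{cav}(g+\varphi)-\operatorname{cav}g$ is concave and $D\le\varphi$.*

The function $\operatorname{cav}g+\varphi$ is a concave majorant of $g+\varphi$, so $D\le\varphi$. At a contact point of $g$, we have $\operatorname{cav}(g+\varphi)\ge\operatorname{cav}g+\varphi$, so $D=\varphi$ there. Near any other point, $\operatorname{cav}g$ is affine, so $D$ is locally concave.

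Suppose $D$ is not concave. Then there are an interval $[x_1,x_2]$ and an affine function $\alpha$ such that $D-\alpha$ vanishes at $x_1,x_2$ and has a negative minimum on $[x_1,x_2]$. Let $x_0$ be the leftmost minimizer.

- If $x_0$ is not a contact point of $g$, then $D-\alpha$ is concave near its minimizer $x_0$, and hence constant near $x_0$. This contradicts the choice of $x_0$.
- If $x_0$ is a contact point, then the concave function $\varphi-\alpha\ge D-\alpha$ also attains its minimum over $[x_1,x_2]$ at $x_0$. It is therefore a negative constant there. This contradicts $(\varphi-\alpha)(x_1)\ge0$.

This proves the fact.

Now $z_1=\operatorname{cav}f\ge0$ is concave. Suppose $z_n\ge0$ is concave. Then so is $g_{n+1}-g_n=hQ_hz_n$. By the fact, $z_{n+1}$ is concave and $z_{n+1}\le Q_hz_n\le z_n$. Finally, $z_{n+1}\ge0$ because $g_{n+1}\ge g_n$. ∎

### A.3 Proof of Lemma 4.2

**Step 1: One-sided time derivatives.** By Lemma 4.1, $V$ is continuous, and it is concave in $x$. The same lemma shows that $\Delta_\delta(\tau):=\big(V(\tau+\delta,\cdot)-V(\tau,\cdot)\big)/\delta$ is concave and that, for $s\ge0$,

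$$0\le\Delta_\delta(\tau+s)\le Q_s\Delta_\delta(\tau)\le\Delta_\delta(\tau)\le\operatorname{cav}f.$$

So $V$ is concave in $\tau$. Its right and left derivatives $z^+(\tau)\le z^-(\tau)$ are concave in $x$ and lie between $0$ and $\operatorname{cav}f$. They are therefore continuous on $[0,1]$. By Dini's theorem, the one-sided difference quotients converge to them uniformly in $x$. Moreover,

$$z^+(\tau+s)\le Q_sz^+(\tau). \tag{A.2}$$

**Step 2: Bounds on $AV$.** Fix $\tau>0$. We show that, as distributions on $(0,1)$,

$$(f-z^-(\tau))^+\le-AV(\tau,\cdot)\le(f-z^+(\tau))^+. \tag{A.3}$$

Let $\mathcal J\subset(0,1)$ be a compact interval, and choose $\psi\in C^2[0,1]$ with $A\psi=-1$ on $\mathcal J$. Put $n=\lfloor\tau/h\rfloor$. Since $(z_j)$ is nonincreasing, for $l=\lfloor\delta/h\rfloor$ and $0<\delta<\tau$ we have

$$\frac{V_{n+l}-V_n}{lh}\le z_{n+1}\le\frac{V_n-V_{n-l}}{lh}.$$

Let $h\downarrow0$ and then $\delta\downarrow0$. Uniformly in $x$, we obtain

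$$z^+(\tau)-o(1)\le z_{n+1}\le z^-(\tau)+o(1)\qquad(h\downarrow0). \tag{A.4}$$

*Upper bound.* Let $c>\max_{\mathcal J}(f-z^+(\tau))^+$. We claim that $V(\tau,\cdot)-c\psi$ is convex on $\mathcal J$.

Suppose not. Then there are an affine function $\alpha$ and a compact interval $\mathcal J'\subset\mathcal J$ such that, with $\varphi:=c\psi+\alpha$, the function $V(\tau,\cdot)-\varphi$ vanishes at the ends of $\mathcal J'$ and is positive somewhere inside. For small $h$, $V_n-\varphi$ has a maximizer $x_h$ over $\mathcal J'$ that stays away from the ends.

By a fourth moment bound, $P^S$ started at $x_h$ leaves $\mathcal J'$ before time $h$ with probability $O(h^2)$. Therefore

$$(V_n-Q_hV_n)(x_h)\ge(\varphi-Q_h\varphi)(x_h)-o(h)=ch-o(h). \tag{A.5}$$

Since $\varphi$ is strictly concave on $\mathcal J$, the function $V_n$ cannot be affine near $x_h$. So $x_h$ is a contact point of $g_n$, and

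$$(V_n-Q_hV_n)(x_h)=h(f-Q_hz_n)(x_h)\le h(f-z_{n+1})(x_h).$$

Together with (A.4) and (A.5), this contradicts the choice of $c$. Thus $-AV\le c$ in the interior of $\mathcal J$.

*Lower bound.* Let $c<\min_{\mathcal J}(f-z^-(\tau))$, and suppose $V(\tau,\cdot)-c\psi$ is not concave on $\mathcal J$. The argument for (A.5), applied to minimizers, gives points $x_h\in\mathcal J$ with $(V_n-Q_hV_n)(x_h)\le ch+o(h)$. But $V_{n+1}\ge g_{n+1}$ implies $V_n-Q_hV_n\ge h(f-z_{n+1})$ everywhere. This contradicts (A.4). Thus $-AV\ge c$ in the interior of $\mathcal J$.

The interval $\mathcal J$ can be taken arbitrarily small, the functions $f-z^\pm(\tau)$ are continuous, and $-AV\ge0$. This proves (A.3).

**Step 3: Continuity of the time derivative.** By considering rational $x$, we see that $z^+(\tau)=z^-(\tau)$ for all but countably many $\tau$. For those $\tau$, (A.3) is an equality. Approach an arbitrary $\tau>0$ through such times, first from the right and then from the left. Passing to the limit in distributions gives

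$$-AV(\tau,\cdot)=(f-z^+(\tau))^+=(f-z^-(\tau))^+. \tag{A.6}$$

Suppose that $z^+(\tau,x)<z^-(\tau,x)$. By (A.6), $f(x)\le z^+(\tau,x)<z^-(\tau,x)$. Let $(x_1,x_2)$ be the component of $\{z^-(\tau)>f\}$ that contains $x$.

For $0<\tau'\le\tau$, we have $z^-(\tau')>f$ on $(x_1,x_2)$, so $V(\tau',\cdot)$ is affine there. Hence $z^-(\tau)$ is affine on $[x_1,x_2]$. At $x_1$ and $x_2$ we have $z^-(\tau)=f$. We also have $z^+(\tau)=f$ there, by (A.6) at an interior point and trivially at $0$ or $1$. Concavity of $z^+(\tau)$ now gives $z^+(\tau)\ge z^-(\tau)$ on $[x_1,x_2]$, a contradiction.

So $z=\partial_\tau V$ exists. It is continuous in each variable and monotone in $\tau$, and hence jointly continuous. Letting $\tau\downarrow0$ in (A.6) gives $z(0,\cdot)\ge f$. Since $z(0,\cdot)$ is concave and at most $\operatorname{cav}f$, it equals $\operatorname{cav}f$. Equation (A.6) now yields (4.6) and the joint continuity of $\partial_{xx}V$, and therefore that of $\partial_xV$.

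**Step 4: Strict decrease.** We first show that $z(\tau,\cdot)\not\equiv0$ for every $\tau$. Otherwise, let $\tau_1>0$ be the first time at which it vanishes identically. By concavity, $z>0$ on $[0,\tau_1)\times(0,1)$.

Choose a compact interval $\mathcal J\subset(0,1)$ on which $f>0$. Then choose $\delta\in(0,\tau_1)$ such that $z(\tau_1-\delta,\cdot)<f$ on $\mathcal J$. On $[\tau_1-\delta,\infty)\times\mathcal J$, equation (4.6) reads $\partial_\tau V=AV+f$. There the nonnegative function $\Delta_\varepsilon$ is a classical solution of $\partial_\tau\Delta_\varepsilon=A\Delta_\varepsilon$.

Apply Itô's formula and let $\varepsilon\downarrow0$. For $x$ in the interior of $\mathcal J$, we get

$$z(\tau_1,x)\ge\mathbb E_x\Big[z(\tau_1-\delta,P^S(\delta))\,1_{\{P^S\text{ stays in the interior of }\mathcal J\text{ on }[0,\delta]\}}\Big]>0.$$

This is a contradiction.

Thus $z(\tau,\cdot)$ is concave and not affine. By (A.2), $z(\tau+s,\cdot)\le Q_sz(\tau,\cdot)<z(\tau,\cdot)$ on $(0,1)$ for $s>0$. Finally, $0\le z(\tau,\cdot)\le Q_\tau\operatorname{cav}f\to0$ as $\tau\to\infty$. ∎

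### A.4 Proof of Lemma 4.3

The argument is a direct form of Meyer–Zheng compactness [16]. Let $\mathbb D:=\{jT2^{-l}:j,l\ge0\}$. The laws of $\big(\vartheta_n,W_n,(P_n(t))_{t\in\mathbb D}\big)$ are tight on $\{0,1\}\times C[0,\infty)\times[0,1]^{\mathbb D}$. Along a subsequence, they converge to the law of some $\big(\vartheta,W,(\pi_t)_{t\in\mathbb D}\big)$.

Let $Y(t):=\rho\vartheta t+W(t)$. Let $\mathcal G^0_t$ be generated by $Y$ and $\pi$ up to time $t$, and put $\mathcal F^0_t:=\mathcal G^0_t\vee\sigma(\vartheta)$. Testing against bounded continuous functions shows that two properties pass to the limit:

- the process $W(t+\cdot)-W(t)$ is independent of $\mathcal F^0_t$ for every $t\ge0$;
- $\pi_t=\mathbb E[\vartheta\mid\mathcal G^0_t]$ for every $t\in\mathbb D$.

The usual augmentations of these filtrations therefore form an information structure. Let $P$ be its belief process.

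Take $h=T2^{-l}$ and $jh\le t<(j+1)h$. Up to null sets, $\mathcal G^0_{jh}\subset\mathcal G_t\subset\mathcal G^0_{(j+1)h}$. As in Lemma 2.1(iii), this gives

$$\mathbb E\int_0^T\big|P(t)-\pi_{\lfloor t/h\rfloor h}\big|^2\,dt\le h/4.$$

The same bound holds between each $P_n$ and its step approximation. For fixed $l$, these step approximations converge in law. By the approximation theorem [6, Theorem 3.2], $P_n\to P$ in law in $L^2(0,T)$ along the subsequence.

The functional $\int_0^Tf(\cdot)\,dt$ is bounded and continuous on the $[0,1]$-valued elements of $L^2(0,T)$. Hence $P$ is optimal. ∎

### A.5 Proof of Lemma 4.4

Let $P$ and $P'$ obey the barrier, and fix $s\in[0,T)$. Let $\zeta,\zeta'\ge0$ be bounded weights of mean one, measurable for $\mathcal G_s$ and $\mathcal G'_s$ respectively. Let $\nu_t$ and $\nu'_t$ be the laws of $P(t)$ and $P'(t)$ under the weighted measures. We claim that

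$$\nu_s=\nu'_s\quad\Longrightarrow\quad\nu_t=\nu'_t\ \text{ for all }t\in[s,T). \tag{A.7}$$

The proof also covers $s=0-$, with $\zeta=\zeta'=1$ and $\nu_{0-}=\nu'_{0-}=\delta_p$.

Put $\Gamma(t,x):=\mathbb E[\zeta(L^x(t)-L^x(s))]$, and define $\Gamma'$ in the same way. These functions are continuous and nondecreasing in $t$. By (c) and (4.9), for bounded Borel $g$,

$$\int_s^T\int_{(0,1)}g(t,x)\,\nu_t(dx)\,dt=\int_0^1\frac1{\beta^2(x)}\int_s^Tg(t,x)\,\Gamma(dt,x)\,dx. \tag{A.8}$$

Let $t(x):=s\vee(T-R(x))$. Take $g=1_{\{t>t(x)\}}$ in (A.8) and use (a). It follows that, for a.e. $x$, $\Gamma(\cdot,x)$ is constant on $[t(x),T]$. The same holds for $\Gamma'$.

Now consider the difference of potentials

$$D(t,x):=\int|v-x|\,(\nu_t-\nu'_t)(dv).$$

It vanishes at $x\in\{0,1\}$, because the two laws have the same mean. Let $x\in(0,1)$ and $s\le t<t(x)$. By (b) and the continuity of $R$, no jump up to time $t$ starts at, ends at, or crosses $x$. The Meyer–Tanaka formula and $\nu_s=\nu'_s$ then give

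$$D(t,x)=(\Gamma-\Gamma')(t,x).$$

Apply (A.8) with $g=D$ to both processes and subtract:

$$\int_s^T\int D(t,x)\,(\nu_t-\nu'_t)(dx)\,dt=\int_0^1\frac{(\Gamma-\Gamma')^2(t(x),x)}{2\beta^2(x)}\,dx\ge0.$$

On the other hand, if $F_t$ and $F'_t$ are the distribution functions of $\nu_t$ and $\nu'_t$, integration by parts gives

$$\int D(t,x)\,(\nu_t-\nu'_t)(dx)=-2\int_0^1(F_t-F'_t)^2\,dx\le0.$$

Hence $\nu_t=\nu'_t$ for a.e. $t\in[s,T)$. Right-continuity extends this to all such $t$, which proves (A.7).

Taking $s=0-$ shows that the one-dimensional laws agree. Suppose that the joint laws at times $s_1<\dots<s_j$ agree. Apply (A.7) with $s=s_j$, and with weights given by the same bounded function of the values at $s_1,\dots,s_j$. This extends the agreement to one more time. By induction, $P$ and $P'$ have the same law on $[0,T)$.

Finally, take $P'=P$ and $\zeta'=\mathbb E[\zeta\mid P(s)]$. For bounded Borel $g$ and $s\le t<T$, (A.7) gives

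$$\mathbb E[\zeta g(P(t))]=\mathbb E\big[\zeta\,\mathbb E[g(P(t))\mid P(s)]\big].$$

This is the Markov property. ∎

### A.6 Proof of Lemma 4.5

Since $(T,p)\ne(T^*,1/2)$, we have $\Xi(t_0)\ne0$ almost surely. Between reversals the sign is fixed, and (4.12) is a one-sided Skorokhod problem with the continuous boundary $c$. It has a unique pathwise solution.

A reversal does not change $|\Xi|$. Up to the $j$-th reversal we therefore have

$$K(t)=\sup_{t_0\le s\le t}\Big(c(s)-|\Xi(t_0)|-\int_{t_0}^s\operatorname{sgn}\Xi(v-)\,\big(\rho\,dY(v)-\tfrac12\rho^2\,dv\big)\Big)^+.$$

The integral has bounded drift and bounded volatility. Hence $K$ is almost surely bounded on $[0,T]$, uniformly in $j$.

At the first time that $|\Xi|$ meets $c$, the function $c$ is positive, and it is nondecreasing afterwards. So $\eta_\vartheta$ is pathwise bounded on the support of $dK$, and the total hazard is finite. The sum of the exponential clocks diverges, so there are only finitely many reversals.

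Next, $K$ and $\Xi$ are functions of $\Xi(0)$, the path of $Y$ and the reversal times, and these functions do not depend on $\vartheta$. Condition on $\vartheta=i$, $\Xi(0)$, $Y$ and the earlier reversals. The next reversal time then has law $\exp(-\int\eta_i\,dK)\,\eta_i\,dK$, where the integral starts at the last reversal.

By Bayes' rule, the posterior log-odds given the observations up to time $t$ is

$$\Xi(0)+\rho Y(t)-\tfrac12\rho^2t-\int_0^t(\eta_1-\eta_0)\,dK+\int_0^t\log\frac{\eta_1}{\eta_0}\,dM.$$

By (4.13), $\eta_1(s)-\eta_0(s)=-\operatorname{sgn}\Xi(s-)$. At a reversal time $s$,

$$\log\frac{\eta_1(s)}{\eta_0(s)}=-2c(s)\operatorname{sgn}\Xi(s-)=-2\,\Xi(s-).$$

So the posterior log-odds equals $\Xi(t)$, by (4.12). Since $\Xi$ is right-continuous, the same holds for the augmented filtration. ∎

### A.7 Proof of Lemma 4.6

Let $g\in C[0,1]$ be concave and differentiable on $(0,1)$. The partial derivatives of $\hat g$ at $(a,b)$ are $g[q](1)$ and $g[q](0)$, where $q=a/(a+b)$. We may differentiate $\mathbb E\,\hat g(a\Lambda_h,b)$ under the expectation, because the difference quotients are monotone. By (2.1), $Q_hg$ is differentiable and

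$$(Q_hg)[q](i)=\mathbb E\big[g[q'](i)\,\big|\,\vartheta=i\big],\qquad i\in\{0,1\}. \tag{A.9}$$

The concave envelope of a differentiable function is differentiable on $(0,1)$. Indeed, it is locally affine away from the contact points, and at a contact point it is concave and touched from below by a differentiable function. By induction, all $g_j$ and $V_j$ are differentiable.

Put $\Psi:=\lambda_0h\Phi+Q_hV_{j-1}$, so that $g_j(q)=\Psi(q)-khq(1-q)$. By (4.14), $\Psi'$ is a continuous decreasing bijection from $(0,1)$ onto $\mathbb R$. Define $q=q(a)$ by

$$\Psi'(q)=V_j'(x)+kh(1-2a). \tag{A.10}$$

This map is continuous and increasing.

By (A.9) and $i^2=i$, the left side of (4.15) equals

$$\Psi[q](i)-kh\big(i(1-2a)+a^2\big).$$

Regard this as an affine function of a real variable $i$. By (A.10), its slope is $V_j'(x)$. Its value at $i=q$ is $g_j(q)-kh(q-a)^2$. Hence (4.15) holds with

$$\mathcal L(a):=V_j[x](q)-g_j(q)+kh(q-a)^2.$$

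This is nonnegative because $V_j[x]\ge V_j\ge g_j$.

Finally, $g_j\ge hf$, and $f(v)/v\to\infty$ as $v\downarrow0$. So no line through the origin lies above $g_j$, which forces $x_->0$. In the same way, $x_+<1$.

The line $V_j[x]$ touches $g_j$ at the interior points $x_\pm$, so $g_j'(x_\pm)=V_j'(x)$. This is (A.10) with $a=q=x_\pm$. Hence $q(x_\pm)=x_\pm$ and $\mathcal L(x_\pm)=0$. ∎
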